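# APPROXIMATION SCHEMES FOR HIERARCHICAL SCHEDULING ON UNIFORM MACHINES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the hierarchical scheduling problem, machines of given costs and speeds are bought before the processing times are known, and the jobs are scheduled afterwards. The aim is to minimize machine cost plus expected makespan. Dempster et al. gave a heuristic that is asymptotically optimal if the processing times are independent and identically distributed with finite second moment and the machines are plentiful and of comparable cost and speed. We obtain expected performance ratio $1+\varepsilon$ for any number of jobs, any set of machines and any independent processing times with finite means. The heuristic is randomized and runs in time $f(\varepsilon)$ times a fixed polynomial, when the distributions are given by finite tables or by simple oracles. For dependent processing times and $m$ available machines, we construct a list of $m^{O(1/\varepsilon)}$ machine sets that contains a $(1+\varepsilon)$-optimal one for every distribution with finite means. The order of this exponent is best possible for such lists.

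KEY WORDS & PHRASES: *two-stage stochastic programming, hierarchical scheduling, uniform machines, efficient approximation scheme, asymptotic optimality*

## 1. INTRODUCTION

Production capacity usually has to be acquired before the workload is known in detail. A planner can hope to schedule well once the jobs have arrived, but only on the machines chosen earlier. To judge a purchase, one must therefore average the optimum of an NP-hard problem over all possible workloads.

Dempster, Fisher, Jansen, Lageweg, Lenstra and Rinnooy Kan [3] studied the basic model of this kind, in which the objective is machine cost plus expected makespan. Their heuristic buys machines in order of cost per unit of speed and then applies list scheduling. Its expected performance ratio is at most

$$1+\frac{c^U+Ep_{\max}/s^L}{2\sqrt{(c^L/s^U)\,EP}}$$

[3, Theorem 5]. Here $P$ and $p_{\max}$ are the total and the largest processing time, the costs lie in $[c^L,c^U]$, and the speeds lie in $[s^L,s^U]$. They deduce that the ratio tends to 1 with the number $n$ of jobs, provided that the processing times are independent and identically distributed with finite second moment, the four bounds are constants, and enough machines are available. For identical machines they also note a variant with ratio below 2.

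That heuristic does need such conditions. Take $n$ unit jobs, $n^2$ machines of cost and speed $1/n$, and one machine of cost $2\sqrt n$ and speed $\sqrt n$. The heuristic buys only slow machines and pays at least $n$, while the fast machine alone gives total cost $3\sqrt n$.

The asymptotic approach was developed further in [5;14;16]; see [15] for a survey of approximation in stochastic integer programming. Guarantees of the form $1+\varepsilon$ are known when the processing times are *deterministic*. For machine selection under a budget, Khuller, Li and Saha [11] gave a polynomial approximation scheme. Kones and Levin [13] gave an *efficient* one, in which the degree of the polynomial does not depend on $\varepsilon$. These results are the closest to ours, but they buy machines for one known workload. Other stochastic models commit the jobs at the first stage, either to machines [12] or to bags that are later assigned to a random number of machines [1;4]. We know of no earlier approximation scheme for the uniform machine model of [3].

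Section 2 gives a randomized efficient approximation scheme for *independent* processing times with finite means. They need not be identically distributed, and the machines are arbitrary. It follows that asymptotic optimality in expectation can be attained in polynomial time with no assumption on the instance beyond independence and finite means. The main step is to show that only $o(\log(m+n))$ speed classes need to be guessed, where $m$ is the number of available machines. The remaining classes can be bought for a single deterministic workload by linear programming.

Section 3 allows *dependent* processing times. From the costs and speeds alone we compute $m^{O(1/\varepsilon)}$ machine sets, one of which is $(1+\varepsilon)$-optimal whatever the distribution. This gives a polynomial approximation scheme for explicitly listed scenarios. We also show that such a list may need $m^{\Omega(1/\varepsilon)}$ members. Section 4 discusses limitations, and the Appendix proves a probabilistic lemma.

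Several tools are borrowed. Geometric rounding and the distinction between large and small jobs come from Hochbaum and Shmoys [7]. Treating configurations integrally on fast machines and fractionally on slow ones is an idea of Jansen [10], also used in [13]. Guessing the division of a budget as an integer vector with a small sum follows Chekuri and Khanna [2]. The Appendix adapts a stopping argument of Hoffmann-Jørgensen [9].

## 2. INDEPENDENT PROCESSING TIMES

A set $\mathcal M$ of $m$ *uniform machines* is available. Machine $i$ has a rational *cost* $c_i>0$ and a rational *speed* $s_i>0$. At the first stage a nonempty set $M\subseteq\mathcal M$ is bought at cost $c(M)=\sum_{i\in M}c_i$. The random vector $p=(p_1,\dots,p_n)$ of nonnegative *processing times* is then revealed. At the second stage each job is assigned to one machine of $M$, where job $j$ takes time $p_j/s_i$ on machine $i$. Let $C^*(M,p)$ be the minimum makespan, and put

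$$W(M)=c(M)+EC^*(M,p),\qquad W^*=\min_M W(M).$$

The identical machine model of [3] is the case of $n$ equal machines. We exclude the trivial case $Ep_{\max}=0$.

**ASSUMPTION I.** The processing times are independent and have finite means.

The heuristic uses the distributions in three ways. It draws samples of the $p_j$, it evaluates probabilities $P\{p_j<u\}$, and it evaluates $E(p_{\max}-u)^+$ for $u\ge0$. A draw counts as one step. If the distributions are given by finite tables of rationals, both evaluations take polynomial time. For other distributions, each evaluation and each arithmetic operation on the numbers obtained also counts as one step. We write $|I|\ge m+n$ for the input length.

At the second stage we use the scheme of Jansen [10]. Given $M$, $p$ and $\varepsilon$, it finds a schedule of makespan

$$C^H(M,p)\le(1+\varepsilon)C^*(M,p)$$

in time bounded by a computable function of $\varepsilon$ plus a fixed polynomial. The rest of this section concerns the first stage.

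Let $1/\varepsilon\ge100$ be an integer, and put $\rho=1+\varepsilon$, $t=\varepsilon^{-3}$ and $N=m+n+16$. The symbol $O$ hides absolute constants, $O_\varepsilon$ hides computable functions of $\varepsilon$, and $\log$ has base 2. It suffices to achieve ratio $1+O(\varepsilon)$.

Our first lemma, proved in the Appendix, says that the upper tail of the makespan is essentially due to one job. It takes the place of a second moment assumption.

**LEMMA 1.** *Let $s$ be the largest speed in $M$, let $C=C^*(M,p)$ and $u>0$, and put $F=E\min\{C,u\}+E(p_{\max}/s-u)^+$. Under Assumption I,*

$$F\le EC\le F+4\sqrt{P\{C>u\}}\;EC .$$

The heuristic builds a list of candidate sets. To *guess* a quantity means to try all its possible values.

Fix an optimal set and guess its largest speed $s$. Discard all machines faster than $s$ or slower than $\varepsilon s/m$, and let $M$ be what remains of the optimal set. The jobs of its discarded machines can be moved to its fastest machine, which increases any makespan by a factor of at most $\rho$. Round the remaining speeds up to values $s\rho^{-i}$. This changes any makespan by a factor of at most $\rho$. We use the rounded speeds until the end of the proof of Lemma 5.

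Since $Ep_{\max}/s\le EC^*(M,p)\le nEp_{\max}/s$, we can guess $EC^*(M,p)$ within a factor 2. We then choose the units of time and work so that

$$s=1,\qquad 1/\varepsilon\le EC^*(M,p)\le2/\varepsilon. \tag{1}$$

We also guess $\beta$ with $c(M)\le\beta\le2c(M)$, among the numbers $2^jc_i$ with $0\le j\le\lceil\log m\rceil$. So far there are polynomially many guesses.

Put $a_k=t\rho^{-k}$. Let $d$ and $K$ be the least integers with $a_d\le\varepsilon$ and $a_K\le\varepsilon/N$, so that $d=O_\varepsilon(1)$ and $K=O_\varepsilon(\log N)$. For $0\le i,k\le K$, a machine has *class* $i$ if its speed is $\rho^{-i}$, and a job has *class* $k$ if its size lies in $[a_k,\rho a_k)$. Let $x_i^*$ be the number of machines of class $i$ in $M$. Let $b_k$ be the random number of jobs of class $k$, with $b_k=0$ for $k>K$.

For integer vectors $x$ and $b$, let $C^*(x,b)$ be the minimum makespan with $x_i$ machines of speed $\rho^{-i}$ and $b_k$ jobs of size $a_k$. Jobs smaller than $a_K$ have total size at most $\varepsilon$. Hence, if a set $M'$ has class counts $x$ with $x_0\ge1$, and if $p_{\max}\le t$, then

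$$C^*(x,b)\le C^*(M',p)\le\rho\,C^*(x,b)+\varepsilon. \tag{2}$$

We will use the cumulative speeds and volumes

$$S_h(x)=\sum_{i\le h}\rho^{-i}x_i,\qquad B_h(b)=\sum_{k\le h}a_kb_k .$$

We next enclose $b$ between two deterministic vectors. For $0\le k\le K$ put

$$\mu_k=Eb_k,\quad r_k=\lfloor t(k+1)\sqrt{\mu_k}\rfloor+1,\quad b_k^-=\max\{0,\lceil\mu_k\rceil-r_k\},\quad b_k^+=\lceil\mu_k\rceil+r_k .$$

Call a realization *typical* if $b^-\le b\le b^+$. By independence, $b_k$ has variance at most $\mu_k$. Chebyshev's inequality gives

$$P\{p\text{ is not typical}\}\le\sum_{k\ge0}\frac1{t^2(k+1)^2}\le\frac1t. \tag{3}$$

Let $V_h=B_h(b^+)$ for $h\ge0$, and $V_h=V_0$ for $h<0$. This sequence is nondecreasing, and $1\le V_h\le V_K=O_\varepsilon(n)$. By the Cauchy–Schwarz inequality, for $h\ge0$,

$$V_h-B_h(b^-)\le2\sum_{k\le\min\{h,K\}}a_kr_k\le2t\Big(\sum_{k\ge0}a_k(k+1)^2\Big)^{1/2}\sqrt{V_h}+2\sum_{k\ge0}a_k\le\Gamma\sqrt{V_h}, \tag{4}$$

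where $\Gamma\ge1$ is an integer that depends only on $\varepsilon$.

Inequality (4) suggests that fluctuations matter only where $V_h$ is small or grows very fast. To mark these places, let $R=(\Gamma/\varepsilon)^4$. The *grid* consists of the multiples of $\varepsilon$ in $[0,R]$ and the numbers $R^{(3/2)^j}$ for $j\ge1$.

A *configuration* is a vector $\kappa=(\kappa_0,\dots,\kappa_{d-1})$ of nonnegative integers whose *duration* $\sum_j\kappa_ja_j$ is at most $t$. On a machine of class $i$ it represents $\kappa_j$ jobs of class $i+j$ for each $j$, and its duration is the time that these jobs take there. The number $Q$ of configurations depends only on $\varepsilon$. Choose $i_0\ge d$, depending only on $\varepsilon$, such that

$$Qt\sum_{i>i_0}\rho^{-i}\le\varepsilon. \tag{5}$$

An index $h\in\{0,\dots,K\}$ is *critical* if $h\le i_0$ or if $(V_{h-1},V_{h+d}]$ contains a grid point. Regard $0,\dots,K$ as a path, and give the edge between $j-1$ and $j$ the length

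$$\delta\,\frac{V_{j-d}}{V_{j+2d}},\qquad\text{where }\delta=\frac{\varepsilon}{16d\Gamma^2}.$$

Let $\operatorname{dist}(h)$ be the distance from $h$ to the nearest critical index, and define

$$\lambda_h=\max\{0,1-\operatorname{dist}(h)\},\qquad Z=\{h:\lambda_h>0\}.$$

The weights $\lambda_h$ will be used to pass gradually from one schedule to another. They vary slowly, and yet few of them are positive.

**LEMMA 2.**

(a) *If $|i-h|\le d$, then $|\lambda_i-\lambda_h|\le\Delta_h$, where $\Delta_h=\varepsilon V_h/(16\Gamma^2V_{h+d})$.*

(b) $|Z|=O_\varepsilon(\log N/\log\log N)$.

*Proof.* (a) At most $d$ edges lie between $i$ and $h$. Each has $h-d<j\le h+d$, and so has length at most $\delta V_h/V_{h+d}$.

(b) There are $O_\varepsilon(\log\log N)$ grid points up to $V_K$, and each makes at most $d+1$ indices critical. So there are $O_\varepsilon(\log\log N)$ critical indices.

Put $L=\sqrt{\log N}$ and call an edge *short* if its length is less than $\delta/L$. By telescoping,

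$$\prod_{j=1}^K\frac{V_{j+2d}}{V_{j-d}}\le V_K^{3d},$$

so at most $3d\log V_K/\log L$ edges are short. The indices at distance less than 1 from a given critical index form an interval, in which at most $2L/\delta$ edges are not short. Every element of $Z$ is the left end of such an interval or the right end of an edge inside one. Therefore

$$|Z|\le O_\varepsilon(\log\log N)\,(1+2L/\delta)+3d\log V_K/\log L,$$

which proves (b). $\square$

We now describe schedules by linear inequalities. Let $T\in\{1,\dots,t\}$. For each configuration $\kappa$ of duration at most $T$, a variable $y_{i\kappa}\ge0$ counts the machines of class $i$ that use $\kappa$. Put

$$g_{ik}(y)=\sum_\kappa\kappa_{k-i}\,y_{i\kappa}\quad(i\le k<i+d),$$

and $g_{ik}(y)=0$ for other $k$. This is the number of places for jobs of class $k$ on machines of class $i$. Let

$$G_h(y)=\sum_{h<i\le k\le h+d}a_k\,g_{ik}(y).$$

The *system* $\Sigma(x,b,T)$, in which $x$ may be fractional, is

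$$\sum_\kappa y_{i\kappa}\le x_i\qquad(0\le i\le K), \tag{6}$$

$$\sum_ig_{ik}(y)\le b_k\qquad(k\ge0), \tag{7}$$

$$B_{h+d}(b)-G_h(y)\le TS_h(x)\qquad(-1\le h\le K). \tag{8}$$

By (7), $G_h(y)\le B_{h+d}(b)-B_h(b)$. Hence, whenever the system has a solution,

$$B_h(b)\le TS_h(x)\qquad(0\le h\le K). \tag{9}$$

**LEMMA 3.** *Let $x$ be integral.*

(a) *If $C^*(x,b)\le T$, then $\Sigma(x,b,T)$ has an integral solution.*

(b) *Let $T'\ge T$. If an integral $y$ satisfies $\Sigma(x,b,T)$ with the right side of (8) replaced by $T'S_h(x)$, then $C^*(x,b)\le T'+\varepsilon$.*

*Proof.* (a) Take a schedule of makespan at most $T$. Since $T\le t$, a machine of class $i$ carries only jobs of class at least $i$. Let its configuration consist of its jobs of class less than $i+d$. Then (6) and (7) hold. The left side of (8) is the volume of the jobs of class at most $h+d$ that run on machines of class at most $h$, so (8) holds too.

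(b) Fill the places of the configurations with jobs. By (8) for $h=-1$, all jobs of class less than $d$ are now placed. Insert the others in order of increasing class.

When a job of class $k$ is due, put $h=k-d$. The machines of class at most $h$ carry only jobs of class at most $k$, of total volume at most

$$B_k(b)-G_h(y)-a_k<T'S_h(x).$$

One of these machines therefore finishes before $T'$. The job takes time at most $a_k\rho^h=a_d\le\varepsilon$ on it. $\square$

We can now complete the construction of the list. Let $\varphi_i(\xi)$ be the cost of the $\xi$ cheapest machines of class $i$, interpolated linearly between integers. This function is convex, and its domain runs from 0 to the number of machines available in the class. Guess

- an integer $T_0\in\{1,\dots,t\}$;
- nonnegative integers $z_h$ $(h\in Z)$ with sum at most $|Z|(1+1/\varepsilon)$;
- a nondecreasing sequence of integers $\nu_h\in\{0,\dots,K\}$ $(h\in Z)$.

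For $h\in Z$, let $\hat x_h$ be the largest integer with $\varphi_h(\hat x_h)\le z_h\varepsilon\beta/|Z|$. Solve the following problem in real variables $x$ and $y$:

$$\min\Big\{\sum_i\varphi_i(x_i):\ y\text{ solves }\Sigma(x,b^-,T_0);\ \ x_h=\hat x_h\text{ and }S_h(x)\ge\rho^{\nu_h}\text{ for }h\in Z\Big\}. \tag{10}$$

By convexity this can be written as a linear program. If it is feasible, add to the list the set consisting of the $\lfloor x_i\rfloor$ cheapest machines of each class $i$. Since $0\in Z$, we have $x_0\ge1$.

The *correct* guesses are

$$T_0=\max\{1,\lceil C^*(x^*,b^-)\rceil\},\qquad z_h=\Big\lceil\frac{|Z|\varphi_h(x_h^*)}{\varepsilon\beta}\Big\rceil,\qquad \nu_h=\lfloor\log_\rho S_h(x^*)\rfloor .$$

These lie in the permitted ranges. For $z$ and $\nu$ this follows from $c(M)\le\beta$ and $1\le S_h(x^*)\le m$. For $T_0$, note that by (1), (3) and Markov's inequality some typical realization has $C^*(M,p)\le t$.

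With the correct guesses, $\hat x_h\ge x_h^*$ and $\varphi_h(\hat x_h)\le\varphi_h(x^*_h)+\varepsilon\beta/|Z|$ for $h\in Z$. By Lemma 3(a), replacing $x_h^*$ by $\hat x_h$ on $Z$ gives a feasible vector for (10). An optimal solution $x$ thus satisfies

$$\sum_i\varphi_i(x_i)\le(1+2\varepsilon)c(M),\qquad x_h^*\le x_h\ \text{ and }\ S_h(x^*)\le\rho S_h(x)\quad(h\in Z). \tag{11}$$

Although $x$ was computed for the light workload $b^-$, it is nearly as good as $x^*$ for typical workloads.

**LEMMA 4.** *Let $x$ solve (10) for the correct guesses. If $b^-\le b\le b^+$, $T\in\{1,\dots,t\}$ and $C^*(x^*,b)\le T$, then*

$$C^*(\lfloor x\rfloor,b)\le(1+7\varepsilon)T .$$

*Proof.* Let $y^1$ be an integral solution of $\Sigma(x^*,b,T)$, and let $y^0$ be the solution found in (10). Since $b\ge b^-$, we have $T\ge T_0$, so $y^0$ solves $\Sigma(x,b^-,T)$.

Write $S_h=S_h(x)$, and let $0\le h\le K$. By (9), $TS_h\ge\max\{1,B_h(b^-)\}$. By (4), $B_h(b^-)\ge V_h/2$ whenever $V_h\ge4\Gamma^2$. Hence

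$$TS_h\ge\frac{V_h}{4\Gamma^2},\qquad\text{and}\qquad TS_h\ge\frac{V_h}2\ \text{ if }V_h\ge R. \tag{12}$$

If $\lambda_h>0$, then (8) and (11) give

$$B_{h+d}(b)-G_h(y^1)\le\rho TS_h. \tag{13}$$

We claim that, if $\lambda_h<1$, then

$$B_{h+d}(b)-G_h(y^0)\le(1+2\varepsilon)TS_h. \tag{14}$$

Such an $h$ is not critical. So the largest grid point $\gamma\le V_{h+d}$ satisfies $\gamma\le V_{h-1}$.

Suppose first that $\gamma\ge R$. Then $V_h\ge R$ and $V_{h+d}<\gamma^{3/2}\le V_h^{3/2}$. By (4) and (12),

$$B_{h+d}(b)-B_{h+d}(b^-)\le\Gamma V_h^{3/4}\le\varepsilon V_h\le2\varepsilon TS_h .$$

Adding (8) for $y^0$ gives (14).

Suppose next that $\gamma<R$. Let $h'\ge0$ be the least index with $V_{h'}\ge\gamma$. Then $h'\le h$ and $h'$ is critical. Moreover,

$$B_{h+d}(b)-B_{h'}(b)\le V_{h+d}-V_{h'}<\varepsilon .$$

By (9) and (11), $B_{h'}(b)\le TS_{h'}(x^*)\le\rho TS_h$. Since $TS_h\ge1$ and $G_h(y^0)\ge0$, (14) follows again.

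Now mix the two solutions class by class:

$$y_{i\kappa}=\lambda_iy^1_{i\kappa}+(1-\lambda_i)y^0_{i\kappa}.$$

This vector satisfies (6) for $x$, because $x_i^*\le x_i$ whenever $\lambda_i>0$. Round every $y_{i\kappa}$ down. Then, for each job class $k$ with more than $b_k$ places, delete the surplus places from the configurations of individual machines. The result is an integral vector $y'$ that satisfies (6) for $\lfloor x\rfloor$ and (7) for $b$. It remains to check (8).

Fix $h\ge0$ and compare $y$ with the constant mixture $\bar y=\lambda_hy^1+(1-\lambda_h)y^0$. The latter satisfies (7) for $b$, and by (13) and (14),

$$B_{h+d}(b)-G_h(\bar y)\le(1+2\varepsilon)TS_h .$$

For $h<k\le h+d$, places of class $k$ occur only on machine classes $i$ with $|i-h|\le d$. Lemma 2(a) therefore gives

$$\sum_i|g_{ik}(y)-g_{ik}(\bar y)|\le\Delta_h\sum_i\big(g_{ik}(y^1)+g_{ik}(y^0)\big)\le2\Delta_hb_k. \tag{15}$$

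In passing from $\bar y$ to $y'$, the value $G_h$ suffers three losses.

- The change from $\bar y$ to $y$ loses at most $2\Delta_hV_{h+d}$, by (15).
- Rounding loses at most $\varepsilon$, by (5), since $y_{i\kappa}=y^1_{i\kappa}$ is integral for $i\le i_0$.
- Deletion loses at most $2\Delta_hV_{h+d}$, since by (15) at most $2\Delta_hb_k$ places of class $k$ are deleted for $h<k\le h+d$.

By (12), $4\Delta_hV_{h+d}=\varepsilon V_h/(4\Gamma^2)\le\varepsilon TS_h$. Also $x_i$ is integral for $i\le i_0$, so (5) gives $S_h\le S_h(\lfloor x\rfloor)+\varepsilon\le\rho S_h(\lfloor x\rfloor)$. Altogether,

$$B_{h+d}(b)-G_h(y')\le(1+4\varepsilon)TS_h\le\rho(1+4\varepsilon)T\,S_h(\lfloor x\rfloor).$$

Finally let $h=-1$. Places of a class $k<d$ occur only on machine classes $i<d\le i_0$, where $y$ agrees with $y^1$. There are exactly $b_k$ of them, and none is deleted. So (8) holds for $h=-1$ as well.

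Lemma 3(b) now gives makespan at most $\rho(1+4\varepsilon)T+\varepsilon\le(1+7\varepsilon)T$. $\square$

**LEMMA 5.** *Under Assumption I, the list is constructed in time $O_\varepsilon(|I|^{O(1)})$ and contains a set $M'$ with $W(M')\le(1+O(\varepsilon))W^*$.*

*Proof.* There are $2^{O(|Z|/\varepsilon)}$ choices of $z$ and at most $\binom{K+|Z|}{|Z|}$ choices of $\nu$. Use Lemma 2(b), the bound $K=O_\varepsilon(\log N)$ and the inequality $\binom{K+j}{j}\le(e(1+K/j))^j$. The number of pairs $(z,\nu)$ is then at most

$$\exp\Big(O_\varepsilon\Big(\log N\cdot\frac{\log\log\log N}{\log\log N}\Big)\Big)=O_\varepsilon(N).$$

Each guess requires one linear program of size $O_\varepsilon(|I|^{O(1)})$. This proves the time bound.

Let $M'$ be the candidate for the correct guesses. By (11), $c(M')\le(1+2\varepsilon)c(M)$. Put $C=C^*(M,p)$ and $C'=C^*(M',p)$.

If $p$ is typical and $C\le t$, then $p_{\max}\le t$. Applying (2) and Lemma 4 with $T=\max\{1,\lceil C\rceil\}$ gives

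$$C'\le\rho(1+7\varepsilon)(C+1)+\varepsilon\le(1+9\varepsilon)C+2 .$$

Thus $\min\{C',t\}\le(1+9\varepsilon)\min\{C,t\}+2$ for every typical $p$. By (3),

$$E\min\{C',t\}\le(1+9\varepsilon)E\min\{C,t\}+3 .$$

By (1), the right side is at most $5/\varepsilon$, so $P\{C'>t\}\le5\varepsilon^2$. Both sets have largest speed 1. The upper bound of Lemma 1 for $M'$ and the lower bound for $M$ now yield

$$(1-9\varepsilon)EC'\le E\min\{C',t\}+E(p_{\max}-t)^+\le(1+9\varepsilon)EC+3\le(1+12\varepsilon)EC .$$

Discarding slow machines and rounding the speeds account for a further factor of at most $\rho^2$. $\square$

It remains to choose from the list. This is the only randomized step.

**THEOREM 1.** *There are a computable function $f$ and a randomized two-stage heuristic with the following property. For every $\varepsilon>0$, every set of machines and all processing times satisfying Assumption I, the heuristic runs in time $f(\varepsilon)|I|^{O(1)}$ in the model described above, and the set $M^H$ that it buys satisfies*

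$$E\big[c(M^H)+C^H(M^H,p)\big]\le(1+\varepsilon)W^* .$$

*The expectation is over the processing times and the samples drawn by the heuristic.*

*Proof.* Return to the original speeds. For a candidate $M$ with largest speed $s$, put $C=C^*(M,p)$, $\omega=Ep_{\max}/s$ and $u=n\omega/\varepsilon^2$. Then $\omega\le EC\le n\omega$ and $P\{C>u\}\le\varepsilon^2$. By Lemma 1, the number

$$E\min\{C^H(M,p),u\}+E(p_{\max}/s-u)^+$$

lies between $(1-4\varepsilon)EC$ and $(1+\varepsilon)EC$.

Compute the second term exactly and estimate the first by a sample mean. Let $\ell$ be the length of the list. By Hoeffding's inequality (see the Appendix), $O(n^2\varepsilon^{-6}\log(\ell n/\varepsilon))$ samples make the error at most $\varepsilon\omega$ for all candidates simultaneously, except with probability $\varepsilon/n^2$. Move each resulting estimate of $EC$ to the nearest point of $[\omega,n\omega]$, add $c(M)$, and let $M^H$ be a candidate with the smallest total.

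If all errors are as stated, then every total is within a factor $1\pm5\varepsilon$ of $W(M)$. In that case $W(M^H)\le(1+O(\varepsilon))W(M')$, with $M'$ as in Lemma 5. In any case every total is within a factor $n$ of $W(M)$, so $W(M^H)\le n^2W(M')$. Hence

$$EW(M^H)\le(1+O(\varepsilon))W^*.$$

The second stage costs one more factor $\rho$. Replacing $\varepsilon$ by a small constant multiple of itself completes the proof. $\square$

Since the degree of the polynomial is fixed, we may let $\varepsilon$ decrease with $n$. This gives asymptotic optimality in expectation, as in Theorems 2 and 6 of [3], under Assumption I alone.

**THEOREM 2.** *There are a sequence $\varepsilon_n\to0$ and a randomized heuristic, polynomial in the same model, whose expected total cost is at most $(1+\varepsilon_n)W^*$ on every instance with $n$ jobs that satisfies Assumption I.*

*Proof.* Spend $n$ steps computing $f(1),f(1/2),f(1/3),\dots$ in turn. Let $q$ be the largest integer for which $f(1/q)$ has been computed and is at most $n$, or let $q=1$ if there is none. Then $q\to\infty$ with $n$. Apply Theorem 1 with $\varepsilon_n=1/q$. $\square$

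## 3. DEPENDENT PROCESSING TIMES

We now allow any joint distribution with finite means. The class counts need no longer be concentrated, so the argument of Section 2 does not apply. Instead we construct a longer list that ignores the jobs altogether.

**THEOREM 3.** *Let $0<\varepsilon\le1$ and $m\ge2$. From the costs and speeds alone one can compute, in time $m^{O(1/\varepsilon)}|I|^{O(1)}$, a list of $m^{O(1/\varepsilon)}$ machine sets with the following property. For every nonempty $M\subseteq\mathcal M$, some $M'$ on the list satisfies*

$$c(M')\le(1+\varepsilon)c(M),\qquad C^*(M',p)\le(1+\varepsilon)C^*(M,p)\quad\text{for all }n\text{ and all }p .$$

*Proof.* It suffices to obtain factors $1+O(\varepsilon)$ when $1/\varepsilon\ge2$ is an integer. If $m\le1/\varepsilon$, list all nonempty subsets. Otherwise put $\rho=1+\varepsilon$ and $K=\lceil\log_\rho(m/\varepsilon)\rceil+1$, so that $1/\varepsilon\le K=O(\varepsilon^{-1}\log m)$.

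As in Section 2, guess the largest speed $s$ in $M$ and a number $\beta\in[c(M),2c(M)]$. Discard machines that are faster than $s$, slower than $\varepsilon s/m$ or more expensive than $\beta$. Round speeds up to values $s\rho^{-i}$ and costs up to values $\beta\rho^{-j}$, with $0\le i,j<K$. The loss in makespan is at most a factor $\rho^2$. The rounded cost of what remains of $M$ is at most $\rho c(M)+\varepsilon\beta$. This is at most $(1+3\varepsilon)c(M)$ and also at most $2\beta$.

Call a pair consisting of a rounded speed and a rounded cost a *type*. One type *dominates* another if the two differ and the first is at least as fast and at most as expensive. As long as a machine outside $M$ dominates one in $M$, exchange them. This process terminates, and it increases neither the rounded cost nor any makespan.

Let $\mathcal A$ be the set of types used by $M$ that dominate no other type used by $M$. Then $M$ consists of all machines whose type dominates a member of $\mathcal A$, together with some machines of the types in $\mathcal A$. No member of $\mathcal A$ dominates another. So its $q\le K$ members can be numbered with strictly decreasing speeds and strictly decreasing costs $\gamma_1>\dots>\gamma_q$. In particular, $\mathcal A$ is determined by its set of speeds and its set of costs. We guess it among at most $4^K$ possibilities.

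Suppose that $M$ contains $x_j$ of the $m_j$ machines of the $j$th type in $\mathcal A$. Put $u_j=\lceil\beta/(K\gamma_j)\rceil$, which is nondecreasing in $j$. Starting from $D_0=0$, let $z_j$ be the least nonnegative integer with $z_ju_j\ge x_j-D_{j-1}$, and put

$$x_j'=\min\{m_j,z_ju_j\},\qquad D_j=D_{j-1}+x_j'-x_j .$$

Both terms in the minimum are at least $x_j-D_{j-1}$, so $D_j\ge0$. If $z_j=0$, then $D_j\le D_{j-1}$. If $z_j>0$, then $D_j\le u_j-1$ by the choice of $z_j$. Induction gives

$$0\le D_j\le u_j-1<\frac{\beta}{K\gamma_j}.$$

Obtain $M'$ from $M$ by taking $x_j'$ machines of the $j$th type in place of $x_j$. Since every $D_j$ is nonnegative, the machines of $M$ can be mapped injectively to machines of $M'$ that are at least as fast. Hence no makespan increases. With $\gamma_{q+1}=0$, the increase in cost is

$$\sum_{j=1}^q(\gamma_j-\gamma_{j+1})D_j\le\frac\beta K\Big(1+\sum_{j<q}\ln\frac{\gamma_j}{\gamma_{j+1}}\Big)\le\frac\beta K(1+K\varepsilon)\le2\varepsilon\beta .$$

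Machines of the same type are interchangeable, so $M'$ is determined by $s$, $\beta$, $\mathcal A$ and $z$. Finally,

$$\sum_jz_j\le\sum_j\Big(1+\frac{x_j}{u_j}\Big)\le K+\frac K\beta\sum_j\gamma_jx_j\le3K ,$$

so there are at most $2^{4K}$ vectors $z$. The list has $m^{O(1)}2^{6K}=m^{O(1/\varepsilon)}$ members. $\square$

**COROLLARY 1.** *For every joint distribution with finite means, the list contains a set $M'$ with $W(M')\le(1+\varepsilon)W^*$. If the distribution is given as an explicit list of rational scenarios and probabilities, then a two-stage solution of expected cost at most $(1+\varepsilon)W^*$ can be found deterministically in time $O_\varepsilon(m^{O(1/\varepsilon)}|I|^{O(1)})$.*

*Proof.* Take expectations in Theorem 3. For the second assertion, use accuracy $\varepsilon/3$, compute $c(M)+EC^H(M,p)$ for every listed set, and choose the best. $\square$

The exponent in Theorem 3 has the right order, even for lists that only have to serve deterministic workloads.

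**THEOREM 4.** *Let $0<\varepsilon\le1/200$ be rational. For infinitely many $m$ there is a set of $m$ machines with the following property. If a list contains, for every deterministic job vector $p$, a set that minimizes $c(M)+C^*(M,p)$ within a factor $1+\varepsilon$, then it has at least $m^{1/(36000\varepsilon)}$ members.*

*Proof.* Put $\sigma=1+200\varepsilon\le2$, and let $K\ge50$ be so large that $2K\le e^{100\varepsilon K}$. For $0\le k<K$, class $k$ consists of $u_k=\lceil\sigma^{2k}\rceil$ machines of speed $\sigma^{-k}$ and cost $\sigma^{-2k}$. Each class has total cost between 1 and 2, and

$$m\le2K\sigma^{2K}\le e^{500\varepsilon K}.$$

For $A\subseteq\{0,\dots,K-1\}$ with $0\in A$, let $p^A$ consist of $u_k$ jobs of size $\sigma^{-k}$ for each $k\in A$. The sum $H_A$ of the squared job sizes satisfies $|A|\le H_A\le2K$. For the scaled job vector $6Kp^A$, buying the classes in $A$ gives total cost $H_A+6K\le8K$.

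Suppose that $M$ is $(1+\varepsilon)$-optimal for $6Kp^A$. Write $C^*(M,p^A)=1+\tau$. Since $0\in A$, we have $\tau\ge0$, and

$$c(M)+6K\tau\le H_A+8\varepsilon K. \tag{16}$$

In an optimal schedule of $p^A$ on $M$, let $\pi_i$ be the largest job size on machine $i$, or 0 if the machine is idle. Then

$$H_A\le(1+\tau)\sum_{i\in M}s_i\pi_i. \tag{17}$$

Since $\pi_i\le(1+\tau)s_i$ and $c_i=s_i^2$, this gives

$$c(M)\ge H_A(1+\tau)^{-2}\ge H_A-4K\tau .$$

Together with (16), we obtain $\tau\le4\varepsilon$ and $c(M)\ge|A|-0.08K$.

In particular $1+\tau<\sigma$. Hence $\pi_i\le s_i$ for all $i$, and $\pi_i\le s_i/\sigma$ if the class of machine $i$ is not in $A$. Let $w_k\in[0,2]$ be the amount that $M$ spends on class $k$. Using $1-1/\sigma\ge100\varepsilon$, then (17), and then (16), we find

$$100\varepsilon\sum_{k\notin A}w_k\le c(M)-\frac{H_A}{1+\tau}\le c(M)-H_A+2K\tau\le8\varepsilon K .$$

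It follows that

$$\sum_{k\in A}(w_k-1)-\sum_{k\notin A}w_k=c(M)-|A|-2\sum_{k\notin A}w_k\ge-0.24K. \tag{18}$$

Now fix $M$, and put each $k\ge1$ in $A$ independently with probability $1/2$. On the left side of (18), the term for $k=0$ is at most 0, because $u_0=1$. The other terms are independent, have mean $-1/2$, and each ranges over an interval of length at most 3. So (18) requires an upward deviation of at least $0.26K-1/2\ge K/4$. By Hoeffding's inequality, this has probability at most $e^{-K/72}$.

A list that serves every $A$ therefore has at least $e^{K/72}\ge m^{1/(36000\varepsilon)}$ members. $\square$

## 4. CONCLUDING REMARKS

Lemma 5 and Theorem 4 show what is gained by knowing the distribution. For known independent processing times, we construct a list whose length is a polynomial of fixed degree. A list drawn up before the distribution is known needs degree proportional to $1/\varepsilon$. Theorem 4 concerns lists only, and it does not exclude an efficient scheme for explicitly given dependent scenarios.

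The function $f$ in Theorem 1 cannot be a polynomial in $1/\varepsilon$ unless NP = RP. Indeed, deterministic jobs and identical machines of negligible cost give the strongly NP-hard makespan problem [6]. Our $f$ is very large, and the convergence in Theorem 2 is correspondingly slow. Where the assumptions of [3] hold, the heuristic of that paper is much faster and has an explicit error bound. We have strengthened its guarantees in expectation, and make no claim about convergence in probability.

It would be of interest to remove the sampling step from Theorem 1, and to handle a strict budget on machine cost, as [11;13] do for deterministic jobs.

## APPENDIX

We use Hoeffding's inequality [8] in the following form. If $X$ is a sum of $q$ independent random variables, each confined to an interval of length at most $a$, then for $v>0$ each of $P\{X\ge EX+v\}$ and $P\{X\le EX-v\}$ is at most $\exp(-2v^2/(qa^2))$.

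*Proof of Lemma 1.* Scale so that $s=1$. Since $C=\min\{C,u\}+(C-u)^+$ and $C\ge p_{\max}$, we have $F\le EC$.

For a set $J$ of jobs, let $C(J)$ be its minimum makespan on $M$. This set function is monotone and subadditive. Let $C^-$ be the minimum makespan after one longest job has been deleted. That job can be appended to the fastest machine, so $C\le p_{\max}+C^-$. Therefore

$$(C-u)^+\le(p_{\max}-u)^++C^-\,\mathbf 1\{C>u\}. \tag{19}$$

Fix $v>0$. Let $A_j$ be the event that $j$ is the first index with $C(\{1,\dots,j\})>v$. These events partition $\{C>v\}$.

If $A_j$ occurs and $C(\{j+1,\dots,n\})\le v$, then all jobs other than $j$ can be completed by time $2v$. Deleting a longest job is at least as helpful as deleting job $j$, so in this case $C^-\le2v$. Since $A_j$ depends only on $p_1,\dots,p_j$, independence gives

$$P\{C^->2v\}\le\sum_jP(A_j)\,P\{C(\{j+1,\dots,n\})>v\}\le P\{C>v\}^2\le\frac{(EC)^2}{v^2}.$$

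With $\alpha=P\{C>u\}$, it follows that

$$E\big[C^-\,\mathbf 1\{C>u\}\big]\le\int_0^\infty\min\Big\{\alpha,\frac{4(EC)^2}{v^2}\Big\}\,dv=4\sqrt\alpha\;EC .$$

Taking expectations in (19) proves the upper bound. $\square$
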